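\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\dv}{div}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A_N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\epsilon}

\title{\bf Sharp Risk Approximation and Optimal Tuning for Generalized Ridge Estimation in Nonlinear Models: Exact Rates and Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalty of a ridge-penalized maximum likelihood estimator can be chosen to minimize an estimate of its mean squared error (MSE). For nonlinear models, Iwasawa (2025) showed that the penalty selected by a Stein-type rule attains the oracle risk up to a factor $1+o_p(1)$, among penalties of order $1/N$. We determine how close to one this factor can be. For any fixed parameter other than the shrinkage target, a closed-form selector attains the factor $1+O_p(N^{-2})$ against the best of all nonnegative penalties. Its excess risk has an explicit limit law, and a local asymptotic minimax bound shows that the rate and the constant are optimal. In contrast, the Stein-type rule has relative excess risk of exact order $N^{-1}$ unless a curvature term vanishes. We then study the overall MSE of the tuned estimator, which accounts for using the same data twice. On ellipsoidal shells around the target, its minimax ratio to the oracle risk, over all selectors, is $1+\rho/N+o(1/N)$. We give $\rho$ by a one-dimensional variational formula and construct a selector that attains it. No moments of the unpenalized estimator are required, so the results cover logit, probit and Poisson models in which that estimator fails to exist with positive probability.
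\end{abstract}

\section{Introduction}

In nonlinear likelihood models, a small number of unfavorable samples can determine the mean squared error (MSE) of the maximum likelihood estimator (MLE). Under separation in a discrete choice model, for example, the likelihood has no maximizer. A ridge penalty removes such outcomes at the cost of some bias, and its size must be chosen from the data.

Let $\hat\theta_\lambda$ be the generalized ridge estimator computed from $N$ observations, and let $R(\lambda)$ be the trace of its MSE. \citet{iwasawa} selects $\hat\lambda_S$ by minimizing a version of Stein's unbiased risk estimate (SURE) over a set $\mathcal L_N$ of penalties of order $1/N$. Theorem~3 of that paper states that
\begin{equation}\label{eq:old}
\frac{R(\hat\lambda_S)}{\inf_{\lambda\in\mathcal L_N}R(\lambda)}\xrightarrow{p}1,
\end{equation}
under conditions that include sixteen bounded moments of the normalized MLE.

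This result leaves three questions open. First, a penalty of order $1/N$ changes the risk only by a factor $1+O(1/N)$. Hence \eqref{eq:old} does not distinguish good selectors from poor ones, and one would like to know the best attainable rate. Second, the oracle in \eqref{eq:old} is restricted to small penalties, and the moment condition excludes models in which the MLE can fail to exist. Third, $R(\hat\lambda_S)$ is the risk function evaluated at a random argument. It differs from the MSE of the estimator $\hat\theta_{\hat\lambda_S}$ that is actually reported.

We answer these questions by expanding the derivative of the risk along the ridge path. The expansion locates the oracle over all $\lambda\ge0$ and gives the excess risk near the oracle up to $o(N^{-3})$ (Theorem~\ref{th:exp}). It leads to a closed-form selector $\hat\lambda_C$, which corrects SURE for the curvature of the model and satisfies
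\[
\frac{R(\hat\lambda_C)}{\inf_{\lambda\ge0}R(\lambda)}=1+O_p(N^{-2})
\]
whenever the true parameter differs from the target. We find the limit law of the remainder (Theorem~\ref{th:main}) and prove that no selector improves on it in the local asymptotic minimax sense (Theorem~\ref{th:lam}). For $\hat\lambda_S$ the remainder is of exact order $N^{-1}$ unless the correction is zero (Proposition~\ref{pr:sure}).

The MSE of the reported estimator has a different optimum. Theorem~\ref{th:minimax} determines its minimax ratio to the oracle risk up to $o(1/N)$, with the minimum taken over all measurable selectors. In every dimension, the problem reduces to a family of one-dimensional variational problems. We also obtain an explicit data-driven penalty that improves on the MLE simultaneously at all points of any compact set (Corollary~\ref{co:dom}).

Section~\ref{s:lit} discusses earlier work, and Section~\ref{s:setup} defines the estimator. Section~\ref{s:approx} gives the risk expansion. Section~\ref{s:tune} contains the results on tuning. Sections~\ref{s:guide} and~\ref{s:ill} discuss implementation and an example, and Section~\ref{s:concl} concludes. The proofs are in the Appendix.

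\section{Related Literature}\label{s:lit}

The effect of a penalty of order $1/N$ on the $N^{-2}$ term of the risk has been computed before. \citet{ogasawara} derives the powers of Gaussian and Jeffreys priors that minimize asymptotic MSE. \citet{liang} expand the expected predictive loss for general smooth regularizers. They identify the best regularization weight, propose a plug-in estimate of it, and compute the additional risk caused by plugging in. The quadratic in Theorem~\ref{th:exp}(a), the idea of estimating its minimizer, and the formula in Lemma~\ref{le:smooth} are versions of these results for our setting. To our knowledge, the global oracle comparison in Theorem~\ref{th:exp}(b), the limit law in Theorem~\ref{th:main}, and the sharp bounds over all selectors in Theorems~\ref{th:lam} and~\ref{th:minimax} are new. The underlying stochastic expansions are of the kind developed by \citet{rilstone}.

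A second group of papers studies tuned estimators at first order. \citet{abadie} and \citet{tibshirani} analyze tuning by the risk estimate of \citet{stein} in problems with many means. \citet{hansen} and \citet{montiel} treat parameters within $O(N^{-1/2})$ of the shrinkage target, a regime complementary to ours. \citet{daehlen} derive limit distributions of estimators tuned by cross-validation or information criteria.

Our lower bounds adapt two classical ideas. Theorem~\ref{th:lam} treats tuning as efficient estimation of the oracle constant, as \citet{fan} did for bandwidth selection. Theorem~\ref{th:minimax} belongs to second-order decision theory, in which \citet{levit} and \citet{bickel} related minimax risk to eigenvalue problems and \citet{ghosh} related admissibility to a differential inequality. Its Bayesian step uses the integration by parts behind the van Trees inequality \citep{gill}. The features specific to our problem are that the estimator must lie on the ridge path, that the penalty must be nonnegative, and that the benchmark is the oracle risk.

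\section{Setup and Generalized Ridge Estimator}\label{s:setup}

Let $Z_1,\dots,Z_N$ be independent with common law $P$. The model has density, or conditional density, $f(z;t)$, where $t$ ranges over a closed set $\Theta\subset\mathbb R^p$ and $p$ is fixed. We assume that $\ell(z;t)=\log f(z;t)$ is upper semicontinuous in $t$, and put $L_N(t)=N^{-1}\sum_i\ell(Z_i;t)$.

Fix a target $\theta_H$ and a weighting matrix $\Lambda$ such that $A=\Lambda'\Lambda$ is positive definite. The generalized ridge estimator is
\[
\hat\theta_\lambda\in\arg\max_{t\in\Theta}\{L_N(t)-2\lambda\Psi(t)\},
\qquad \Psi(t)=\tfrac12(t-\theta_H)'A(t-\theta_H).
\]
We use any version that is jointly measurable in $\lambda$ and the data. The MLE $\hat\theta$ corresponds to $\lambda=0$. When it does not exist, it may be given an arbitrary value or an infinite loss.

Write $\theta=\theta(P)$ for the true or pseudo-true parameter, and define
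\[
R(\lambda)=E\|\hat\theta_\lambda-\theta\|^2,\qquad
R^*=\inf_{\lambda\ge0}R(\lambda),\qquad
\cE(\lambda)=\frac{R(\lambda)}{R^*}-1.
\]
A \emph{selector} is any statistic $\hat\lambda\in[0,\infty)$. Its \emph{plug-in risk} is the random variable $R(\hat\lambda)$, as in \eqref{eq:old}. Its \emph{overall risk} is $\cR(\hat\lambda)=E\|\hat\theta_{\hat\lambda}-\theta\|^2$. Our selectors are bounded below by
\[
\lo=N^{-9/4},
\]
and use the pilot estimator $\tilde\theta=\hat\theta_{\lo}$. Two classes of models are of particular interest.

\begin{example}[Concave log-likelihoods]\label{ex:concave}
The set $\Theta$ is convex and $\ell(z;\cdot)$ is concave. This includes multinomial logit, binary probit and Poisson regression with $\Theta=\mathbb R^p$. When these models contain an intercept, the MLE fails to exist with positive probability for every $N$.
\end{example}

\begin{example}[Compact parameter spaces]\label{ex:compact}
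The set $\Theta$ is compact, and $\ell(z;\cdot)$ is Lipschitz on $\Theta$ with the constant $M(z)$ of Assumption~\ref{a:smooth} below. The maximum of $E\ell(Z;\cdot)$ at $\theta$ is well separated, uniformly over the laws considered. Concavity is not required.
\end{example}

\section{Finite Sample Approximation}\label{s:approx}

{\bf Notation.}
Let $S,H_1,H_2,H_3$ be the first four derivatives of $\ell(Z;\cdot)$, evaluated at $\theta$ unless an argument is shown. Put
\[
J=-EH_1,\qquad T=EH_2,\qquad \psi=J^{-1}S,\qquad V=E\psi\psi',\qquad \tau=\tr V.
\]
For a matrix $B$, let $T[B]$ be the vector with entries $\sum_{k,l}T_{jkl}B_{kl}$, and let $T[x,y]=T[xy']$. Other arrays are contracted in the same way. Norms are Euclidean, and $x_\pm=\max(\pm x,0)$.

The law $P$ ranges over a family $\cP$, which may consist of a single law. All values $\theta(P)$ lie in a compact set $K$, whose closed $\delta_0$-neighborhood $K'$ lies in the interior of $\Theta$. Nonrandom $O$ and $o$ terms are uniform over $\cP$ unless a law has been fixed.

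\begin{assumption}\label{a:smooth}
The function $\ell(z;\cdot)$ is four times continuously differentiable near $K'$. On $K'$, its derivatives of orders one to four are bounded by $M(z)\ge1$ and are Lipschitz with constant $M(z)$, where $\sup_{\cP}EM^{16}<\infty$.
\end{assumption}

\begin{assumption}\label{a:info}
There is $\kappa>0$ such that $ES=0$, $J\ge\kappa I$ and $\tau\ge\kappa$ for all $P\in\cP$.
\end{assumption}

\begin{assumption}\label{a:global}
(a) For each $\delta>0$ there is $\eta>0$ such that
\[
P\Big\{\sup_{\|t-\theta\|\ge\delta}L_N(t)>L_N(\theta)-\eta\Big\}=O(N^{-8}).
\]
(b) Either $\ell(z;t)-\ell(z;\theta)\le M(z)(1+\|t-\theta\|)$ for all $t\in\Theta$ and $\theta\in K$, or the MLE exists almost surely and $E\|\hat\theta\|^4=O(1)$.
\end{assumption}

Part (b) ensures that $\hat\theta_\lambda$ exists for $\lambda>0$. In Examples~\ref{ex:concave} and~\ref{ex:compact}, Assumption~\ref{a:global} follows from the first two assumptions (Appendix~\ref{app:aux}). In particular, all three hold in the regression models of Example~\ref{ex:concave} when these are correctly specified and the covariates are bounded and not collinear.

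The order of smoothness is the same as in \citet{iwasawa}, but the two sets of conditions are not nested. We require more moments of the envelope $M$ and the global condition~\ref{a:global}(a). In return, we need no moments of the MLE or of the inverse sample Hessian, and Theorems~\ref{th:exp} and~\ref{th:main} allow the model to be misspecified.

\subsection{MSE of the Estimator}

A small penalty moves the estimator in the direction $-v$, where $v=J^{-1}A(\theta-\theta_H)$. Let $b=J^{-1}\{E(H_1\psi)+\frac12T[V]\}$ be the usual coefficient of $1/N$ in the bias of the MLE. Define
\begin{equation}\label{eq:m}
a=\|v\|^2,\qquad
m=\tr(J^{-1}AV)+v'b+v'T[J^{-1}V]+E(\psi'J^{-1}H_1)v.
\end{equation}
When $\theta\ne\theta_H$, also put
\[
\mu=m/a,\qquad q(c)=ac^2-2mc+a\mu_+^2=a\{(c-\mu_+)^2+2\mu_-c\}.
\]

\begin{theorem}\label{th:exp}
Let Assumptions~\ref{a:smooth}--\ref{a:global} hold. Write $c=2N\lambda$ and fix $\bar c<\infty$.
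\begin{enumerate}
\item[(a)] We have $R(\lo)=\tau/N+O(N^{-2})$ and $\inf_{0\le\lambda\le\lo}R(\lambda)\ge R(\lo)-o(N^{-3})$. Uniformly for $\lo\le\lambda\le\bar c/(2N)$,
\[
R(\lambda)=R(\lo)+N^{-2}(ac^2-2mc)+O(N^{-3}).
\]
If the MLE exists almost surely and has bounded fourth moments, then $R(0)=R(\lo)+o(N^{-3})$.
\item[(b)] Suppose that $\theta_H\notin K$ and $\bar c\ge2+2\sup_{\cP}\mu_+$. Then $R^*=R(\lo)-N^{-2}a\mu_+^2+O(N^{-3})$ and, uniformly on the same range,
\begin{equation}\label{eq:key}
N^2\cE(\lambda)=\frac{Nq(c)}{\tau}+O\big(|c-\mu_+|+N^{-1/4}\big).
\end{equation}
Uniformly over all $\lambda\ge0$, the right-hand side, with $\min(c,\bar c)$ in place of $c$, is a lower bound for $N^2\cE(\lambda)$.
\end{enumerate}
\end{theorem}

The remainder in \eqref{eq:key} vanishes as $c$ approaches $\mu_+$. This is what allows selectors to be compared at the $N^{-3}$ level of the risk. The target has to be excluded in part (b), because $R^*=0$ when $\theta=\theta_H$.

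\begin{remark}\label{re:first}
The first-order MSE used in Theorem~1 of \citet{iwasawa} keeps only the first term of $m$, which is positive. The other three terms, which we call the \emph{curvature correction}, affect the exact risk at the same order. By part (a), a penalty $c/(2N)$ with some fixed $c>0$ lowers the $N^{-2}$ term of the exact risk if and only if $m>0$. Section~\ref{s:ill} shows that $m$ can be negative.
\end{remark}

\section{Data-Driven Choice of Penalty Parameters}\label{s:tune}

We first locate the SURE rule on the scale of Theorem~\ref{th:exp}. Let $\hat J$ be the negative Hessian of $L_N$ at $\hat\theta$, and let $\hat A_\lambda=(\hat J+2\lambda A)^{-1}\hat J$. The selector $\hat\lambda_S$ minimizes
\[
\|(\hat A_\lambda-I)(\hat\theta-\theta_H)\|^2+2N^{-1}\tr\{\hat J^{-1}(\hat A_\lambda-I)\}
\]
over $\mathcal L_N=[0,\bar c/(2N)]$. It is chosen arbitrarily when this criterion is undefined.

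\begin{prop}\label{pr:sure}
Let Assumptions~\ref{a:smooth}--\ref{a:global} hold.
\begin{enumerate}
\item[(a)] Every selector with values in $[\lo,\bar c/(2N)]$ satisfies $R(\hat\lambda)/\inf_{\mathcal L_N}R=1+O(N^{-1})$.
\item[(b)] If $\theta\ne\theta_H$ and $\bar c>\mu_S:=\tr(J^{-2}A)/a$, then $N\cE(\hat\lambda_S)\xrightarrow{p}q(\mu_S)/\tau$. The limit is positive unless $\mu_S=\mu$.
\end{enumerate}
\end{prop}

Part (a) gives the conclusion \eqref{eq:old}, with a rate, for every selector in this range, including at $\theta=\theta_H$. Part (b) shows that the SURE rule generally does no better than this rate.

\subsection{Curvature-Corrected Selector}

Let $g(z;t)$ collect the entries of $H_1$, $H_2$, $S\otimes S$ and $H_1\otimes S$ at $(z,t)$. By \eqref{eq:m}, $\mu=F(\theta,Eg(Z;\theta))$ for a known rational function $F$. We define
\begin{equation}\label{eq:sel}
\hat\mu=F\Big(\tilde\theta,\frac1N\sum_{i=1}^Ng(Z_i;\tilde\theta)\Big),
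\qquad
\hat\lambda_C=\max\Big\{\frac{\hat\mu}{2N},\,\lo\Big\},
\end{equation}
with $\hat\mu=0$ if $F$ is undefined at that point. A more precise version is available when the model is correct.

\begin{assumption}\label{a:correct}
Each $P\in\cP$ is the law $P_{\theta,G}$ of $Z=(Y,X)$, where $X\sim G$ and $Y$ has conditional density $f(y,X;\theta)$ with respect to a measure $\nu$. Moreover,
\[
\sup_{\cP}\iint M(y,x)^{16}\sup_{t\in K'}f(y,x;t)\,d\nu(y)\,dG(x)<\infty.
\]
\end{assumption}

Models without covariates correspond to constant $X$. Assumption~\ref{a:correct} permits differentiation under the integral sign, so that $E(S\mid X)=0$ and $V=J^{-1}$. The \emph{model-based version} of \eqref{eq:sel} replaces $g(z;t)$ by
\[
g^*(x;t)=\int g(y,x;t)f(y,x;t)\,d\nu(y).
\]
It does not use knowledge of $G$.

Let $F_1$ and $F_2$ be the partial derivatives of $F$ at $(\theta,Eg)$. The influence function of $\hat\mu$ is
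\[
\varphi=F_2(g-Eg)+(F_1+F_2E\partial_tg)\psi,
\]
and we put $\sigma^2=E\varphi^2$. For the model-based version, the same formulas with $g^*$ define $\varphi^*$ and $\sigma_*^2$.

\subsection{Risk Efficiency of the Selector}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{a:smooth}--\ref{a:global} hold with $\theta_H\notin K$, and let $\xi$ be standard normal. For every $P\in\cP$,
\[
N^2\left\{\frac{R(\hat\lambda_C)}{\inf_{\lambda\ge0}R(\lambda)}-1\right\}
\xrightarrow{d}
\begin{cases}
(a\sigma^2/\tau)\,\xi^2,&\mu>0,\\
(a\sigma^2/\tau)\,\xi_+^2,&\mu=0,\\
0,&\mu<0.
\end{cases}
\]
In addition, $\cR(\hat\lambda_C)/R^*=1+O(N^{-1})$ uniformly over $\cP$. Under Assumption~\ref{a:correct}, the same statements hold for the model-based version, with $\sigma_*$ in place of $\sigma$.
\end{theorem}

For the matching lower bound, fix $P_{\theta,G}$ and write
\[
\varphi^*=\beta'S+\varphi_X(X),\qquad
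\beta=J^{-1}(F_1+F_2E\partial_tg^*)',\qquad \varphi_X=F_2(g^*-Eg^*).
\]
Consider the submodel $P_\alpha=P_{\theta+\alpha\beta,G_\alpha}$, where $dG_\alpha$ is proportional to $\{1+\tanh(\alpha\varphi_X)\}\,dG$.

\begin{theorem}\label{th:lam}
Let Assumptions~\ref{a:smooth}--\ref{a:correct} hold for $\{P_\alpha:|\alpha|\le\alpha_0\}$, for some $\alpha_0>0$. Suppose that $\theta\ne\theta_H$, $\mu>0$ and $\sigma_*>0$ at $\alpha=0$. Then, for every sequence of selectors and every bounded, continuous, nondecreasing $\Gamma:[0,\infty)\to[0,\infty)$,
\[
\sup_{I}\,\liminf_{N\to\infty}\,\max_{h\in I}\,
E_{h/\sqrt N}\,\Gamma\big(N^2\cE(\hat\lambda)\big)\ \ge\ E\,\Gamma\big(a\sigma_*^2\xi^2/\tau\big).
\]
Here $I$ ranges over the finite subsets of $\mathbb R$, and both the expectation and $\cE$ on the left refer to $P_{h/\sqrt N}$. Equality holds for the model-based version of $\hat\lambda_C$.
\end{theorem}

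In Example~\ref{ex:concave}, the assumptions for the submodel follow from those at $\alpha=0$ once $\alpha_0$ is small. Theorems~\ref{th:main} and~\ref{th:lam} thus replace \eqref{eq:old} by a statement whose rate and constant are both optimal.

\subsection{Overall Risk of the Tuned Estimator}

The overall risk also depends on the correlation between the selected penalty and the estimation error. Call $c:\mathbb R^p\to[0,\infty)$ a \emph{rule} if it is continuously differentiable and compactly supported, and put
\[
\cD c=ac^2-2mc-2v'J^{-1}\nabla c.
\]

\begin{lemma}\label{le:smooth}
Let Assumptions~\ref{a:smooth}--\ref{a:correct} hold. Fix rules $c_1,\dots,c_n$, and let $\hat k\in\{1,\dots,n\}$ depend only on $X_1,\dots,X_N$. Then $\hat\lambda=\lo+c_{\hat k}(\tilde\theta)/(2N)$ satisfies
\[
N^2\{\cR(\hat\lambda)-R(\lo)\}=E\,\cD c_{\hat k}(\theta)+o(1).
\]
\end{lemma}

The last term of $\cD c$ can be used to advantage, even at points where $m<0$.

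\begin{corollary}\label{co:dom}
Let Assumptions~\ref{a:smooth}--\ref{a:correct} hold, where $K$ may contain $\theta_H$. Let $c$ be a rule that equals $\exp\{k(\Psi-\max_K\Psi)\}$ near $K$, and put $\hat\lambda=\lo+c(\tilde\theta)/(2N)$. For every sufficiently large $k$ there is $\eta>0$ such that, for all large $N$ and all $P\in\cP$,
\[
\cR(\hat\lambda)\le\min\{R(0),R(\lo)\}-\eta N^{-2}.
\]
\end{corollary}

We now determine the best that any selector can do. Take the shell
\[
K=\{t:s_0\le\Psi(t)\le s_1\},\qquad 0<s_0<s_1,
\]
and fix $G$, so that $J,v,a,\mu,\tau$ are functions of $\theta$. The vector field $w=J^{-1}v/a$ satisfies $w'\nabla\Psi=1$, because $\nabla\Psi=Jv$. For $\omega\in\Sigma=\{\Psi=s_0\}$, let $\gamma_\omega$ solve
\[
\dot\gamma_\omega(s)=w(\gamma_\omega(s)),\qquad \gamma_\omega(s_0)=\omega,
\]
where a dot denotes differentiation in $s$. Then $\Psi(\gamma_\omega(s))=s$, and these curves partition $K$. Define
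\begin{equation}\label{eq:rho}
\rho_K(G)=\sup_{\omega\in\Sigma}\ \sup_y\
\frac{\int_{s_0}^{s_1}\{\mu_+^2y^2-(\mu y-2\dot y)_+^2\}\,ds}{\int_{s_0}^{s_1}(\tau/a)\,y^2\,ds}.
\end{equation}
Here $\mu,\tau,a$ are evaluated at $\gamma_\omega(s)$, and $y$ ranges over the nonzero, nonnegative Lipschitz functions that vanish at $s_0$ and $s_1$. The value is finite, since it is at most $\max_K a\mu_+^2/\tau$.

\begin{theorem}\label{th:minimax}
Let Assumptions~\ref{a:smooth}--\ref{a:correct} hold for $\cP=\{P_{\theta,G}:\theta\in K,\ G\in\mathcal G\}$, where $K$ is the shell above and $\mathcal G$ is a class of covariate laws.
\begin{enumerate}
\item[(a)] For every $G\in\mathcal G$ and every sequence of selectors, which may depend on $G$,
\[
\liminf_{N\to\infty}\ \sup_{\theta\in K}\ N\left\{\frac{\cR(\hat\lambda)}{\inf_{\lambda\ge0}R(\lambda)}-1\right\}\ge\rho_K(G).
\]
\item[(b)] There is a single sequence of selectors for which this supremum converges to $\rho_K(G)$ for every $G\in\mathcal G$.
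\item[(c)] If the assumptions hold on the whole ellipsoid $\{\Psi\le s_1\}$, then $\rho_K(G)\to\infty$ as $s_0\downarrow0$.
\end{enumerate}
\end{theorem}

By parts (a) and (c), the rate $N^{-1}$ for the overall risk in Theorem~\ref{th:main} cannot be improved on shells that come close enough to the target.

\begin{remark}\label{re:plug}
Plugging an estimate into the oracle constant does not attain $\rho_K(G)$. Suppose that $\mu>0$ on $K$. Since $v'J^{-1}\nabla\Psi=a$,
\[
\cD(\mu+\delta\Psi)-\cD\mu=a(\delta^2\Psi^2-2\delta),
\]
which is negative throughout $K$ for $0<\delta<2/s_1^2$. The rule $c=\mu$ is therefore improved at every point of $K$.
\end{remark}

\section{Practical Guidance}\label{s:guide}

The selector \eqref{eq:sel} requires one pilot fit and one final fit. It needs neither a grid nor an upper limit for the search. In canonical generalized linear models, $H_1$ and $H_2$ do not depend on $Y$, and under correct specification \eqref{eq:m} becomes
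\[
m=\tr(J^{-2}A)+v'T[J^{-2}]+\tfrac12v'J^{-1}T[J^{-1}].
\]
The model-based selector is then computed from the second and third derivatives of $L_N$ at $\tilde\theta$.

The two optimality results apply to different uses. The plug-in risk is the MSE obtained when the selected penalty is applied to a new sample of the same size. The overall risk is the MSE when one sample serves for both tuning and estimation. For the latter, Remark~\ref{re:plug} favors a penalty that falls more slowly than the oracle constant as the estimate moves away from the target.

\section{Analytical Illustration}\label{s:ill}

Consider the logit model with only an intercept, success probability $p_0$, and $A=1$. Then $J=p_0(1-p_0)$ and $T=-(1-2p_0)J$. With $x=(1-2p_0)(\theta-\theta_H)$,
\[
\mu_S=\frac1{(\theta-\theta_H)^2},\qquad \mu=\Big(1-\frac{3x}2\Big)\mu_S.
\]

For a rare outcome with $p_0=0.01$ and the usual target $\theta_H=0$, we find $\mu/\mu_S\approx7.75$. The SURE penalty is then too small by this factor in the limit. In plug-in risk, it achieves the fraction $1-(1-\mu_S/\mu)^2\approx0.24$ of the oracle's gain over the pilot, whereas the fraction achieved by $\hat\lambda_C$ tends to one.

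The correction can also be negative. Let $\Theta$ be a compact interval with $\theta$ in its interior, so that the MLE has finite risk. If $x>1/3$, then $\mu_S>2\mu$, and $R(\hat\lambda_S)>R(0)$ with probability tending to one. If $x>2/3$, then $m<0$, and for each fixed $c>0$ the penalty $c/(2N)$ eventually has larger exact risk than the MLE. Corollary~\ref{co:dom} still gives a data-driven improvement in this case.

\section{Conclusion}\label{s:concl}

We have determined how closely a data-driven ridge penalty can match the oracle in smooth likelihood models. The optimal relative excess is of order $N^{-2}$ for the plug-in risk and of order $N^{-1}$ for the overall risk, and we have found the constant in each case. A lower limit of $N^{-9/4}$ on the penalty makes extreme realizations negligible at both orders.

The results are asymptotic, with fixed dimension and a nonrandom weighting matrix. The oracle comparisons also require the parameter to stay away from the target. Growing dimension, and rare-outcome designs in which the information per observation tends to zero, remain open.

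\appendix

\section{Auxiliary Results}\label{app:aux}

Bars denote sample means, and $C$ denotes constants that do not depend on $N$, $P$ or the data. Let $W$ stack $\bar S$ and $\bar H_j-EH_j$ for $j=1,2,3$. Put $r=\|W\|$ and $\Delta=\bar H_1+J$.

By the Marcinkiewicz--Zygmund inequality, a centered mean of i.i.d.\ variables with bounded $k$th moment, $k\ge2$, has $k$th absolute moment $O(N^{-k/2})$. Thus $Er^k=O(N^{-k/2})$ for $k\le16$, and $r$ and $|\bar M-EM|$ exceed any fixed positive number with probability $O(N^{-8})$.

Let $M_0=1+\sup_{\cP}EM$ and fix $0<\delta\le\min\{\delta_0,\kappa/(4M_0)\}$. If $\theta_H\notin K$, also require $\delta\le\operatorname{dist}(\theta_H,K)/2$. When $\bar M\le M_0$ and $r\le\kappa/4$,
\begin{equation}\label{eq:concave}
\hat J(t):=-\bar H_1(t)\ge\kappa I/2\qquad\text{for }\|t-\theta\|\le\delta.
\end{equation}

\paragraph{Assumption~\ref{a:global} in the examples.}
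The first alternative in part (b) follows from concavity in Example~\ref{ex:concave} and from the Lipschitz condition in Example~\ref{ex:compact}. For part (a) it suffices to consider small $\delta$. In Example~\ref{ex:concave}, \eqref{eq:concave} and $r\le\kappa\delta/8$ give $L_N(t)-L_N(\theta)\le-\kappa\delta^2/8$ on the sphere $\|t-\theta\|=\delta$. Concavity extends this bound outside the sphere. In Example~\ref{ex:compact}, apply the moment bound to $L_N(t)-L_N(\theta)$ on a sufficiently fine finite net, and use $\bar M\le M_0$ between the points of the net.

\paragraph{The ridge path.}
With $\eta$ from Assumption~\ref{a:global}(a), define
\[
\cA=\Big\{\bar M\le M_0,\ \ r\le\kappa/4,\ \ \sup_{\|t-\theta\|\ge\delta}L_N(t)\le L_N(\theta)-\eta\Big\}.
\]
Since $\bar M^2\le C+2|\bar M-EM|^{16}$,
\begin{equation}\label{eq:bad}
P(\cA^c)=O(N^{-8}),\qquad E(\bar M^2;\cA^c)=O(N^{-8}).
\end{equation}
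Write $\eps=2\lambda=c/N$, $u_\eps=\hat\theta_\lambda-\theta$ and $r_\eps=r+\eps$. Put $\underline c=2N\lo=2N^{-5/4}$, and let
\[
\Phi_2=v'J^{-1}\big(\Delta\bar\psi+\tfrac12T[\bar\psi,\bar\psi]\big)
+\bar\psi'J^{-1}\big(A\bar\psi+\Delta v+T[\bar\psi,v]\big).
\]
Independence, $E\psi=0$ and \eqref{eq:m} give $E\Phi_2=m/N$.

\begin{lemma}\label{le:path}
Under Assumptions~\ref{a:smooth}--\ref{a:global}, there is $\eps_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] On $\cA$, $\sup_{\eps\ge0}\|u_\eps\|\le C$. Also, $E(\sup_{\eps\ge2\lo}\|u_\eps\|^2;\cA^c)=O(N^{-7/2})$.
\item[(ii)] On $\cA$, the path is continuously differentiable on $[0,\eps_0]$. There $v_\eps=-du_\eps/d\eps$ satisfies
\begin{gather}
u_\eps=\bar\psi-\eps v+O(r_\eps^2),\qquad v_\eps=v+O(r_\eps),\notag\\
u_\eps'v_\eps=\bar\psi'v-\eps a+\Phi_2+\Phi_3+O(r_\eps^4).\label{eq:uv}
\end{gather}
Here $\Phi_3$ is a polynomial in $(W,\eps)$ with bounded nonrandom coefficients, each of whose monomials has degree three, or has degree two and contains $\eps$. Moreover, $\|u_0\|^2-\|\bar\psi\|^2$ is a cubic form in $W$ with bounded coefficients, up to $O(r^4)$.
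\item[(iii)] If $\theta_H\notin K$, then $\|u_\eps-u_0\|\ge\min(\eps,\eps_0)/C$ on $\cA$ for all $\eps\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (ii). Choose $\eps_0$ such that $\eps_0\max_K\Psi<\eta$. On $\cA$ and for $\eps\le\eps_0$, the penalized criterion is smaller outside the open $\delta$-ball around $\theta$ than at $\theta$. By \eqref{eq:concave} it has a unique maximizer, which lies in that ball and solves $\bar S(\theta+u_\eps)=\eps(Jv+Au_\eps)$. Strong concavity gives $\|u_\eps\|\le(2/\kappa)\|\bar S-\eps Jv\|\le Cr_\eps$. By the implicit function theorem,
\[
v_\eps=\{\hat J(\theta+u_\eps)+\eps A\}^{-1}(Jv+Au_\eps),
\]
which is bounded. Apply Taylor's theorem to these two equations. With $u=u_\eps$,
\begin{align*}
u&=\bar\psi-\eps v+J^{-1}\big\{(\Delta-\eps A)u+\tfrac12\bar H_2[u,u]+\tfrac16\bar H_3[u,u,u]\big\}+O(r_\eps^4),\\
v_\eps&=v+J^{-1}\big\{Au+(\Delta-\eps A)v_\eps+\bar H_2[u,v_\eps]+\tfrac12\bar H_3[u,u,v_\eps]\big\}+O(r_\eps^3).
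\end{align*}
Each substitution of one of these equations into itself gains a factor $r_\eps$ in accuracy. Hence $u$ is a polynomial of degree three in $(W,\eps)$ up to $O(r_\eps^4)$, and then $v_\eps$ is a polynomial of degree two up to $O(r_\eps^3)$. The coefficients are bounded over $\cP$. The part of $u$ that is quadratic in $W$ and free of $\eps$ is $J^{-1}(\Delta\bar\psi+\frac12T[\bar\psi,\bar\psi])$. The part of $v_\eps$ that is linear in $W$ and free of $\eps$ is $J^{-1}(A\bar\psi+\Delta v+T[\bar\psi,v])$. Multiplying out proves (ii).

For (i), adding the inequalities that define the maximizers at two penalties shows that $\Psi(\theta+u_\eps)$ is nonincreasing in $\eps$. This gives the bound on $\cA$. Under the first alternative of Assumption~\ref{a:global}(b), comparison with $t=\theta$ yields
\[
\eps\Psi(\theta+u_\eps)\le\eps\Psi(\theta)+\bar M(1+\|u_\eps\|),
\]
so $\|u_\eps\|\le C(1+\bar M/\eps)$. By \eqref{eq:bad}, the expectation in (i) is $O(N^{9/2-8})$. Under the second alternative, monotonicity gives $\sup_{\eps\ge0}\|u_\eps\|\le C(1+\|\hat\theta\|)$. The Cauchy--Schwarz inequality then bounds the expectation by $O(N^{-4})$, even with the supremum taken over all $\eps\ge0$.

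For (iii), put $x=A(\theta+u_\eps-\theta_H)$. On $[0,\eps_0]$, $\|x\|$ is bounded away from zero by the choice of $\delta$. Thus
\[
\frac{d}{d\eps}\Psi(\theta+u_\eps)=-x'\{\hat J(\theta+u_\eps)+\eps A\}^{-1}x\le-1/C.
\]
By monotonicity, $\Psi(\theta+u_0)-\Psi(\theta+u_\eps)\ge\min(\eps,\eps_0)/C$ for all $\eps$. Since $\Psi$ is Lipschitz on bounded sets, (iii) follows.
\end{proof}

\section{Proofs of the Results on Plug-in Risk}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
Define $R^\circ(c)=E(\|u_{c/N}\|^2;\cA)$. By Lemma~\ref{le:path}(i),
\begin{equation}\label{eq:trunc}
R(\lambda)\ge R^\circ(c)\quad(c\ge0),\qquad
R(\lambda)=R^\circ(c)+O(N^{-7/2})\quad(c\ge\underline c).
\end{equation}
Under the second alternative of Assumption~\ref{a:global}(b), the second relation holds for all $c\ge0$.

Restricting the expectation of a polynomial of degree three in $W$ to $\cA$ changes it by $O(N^{-4})$, by the Cauchy--Schwarz inequality. Monomials in $W$ of degrees one, two and three have means $0$, $O(N^{-1})$ and $O(N^{-2})$. Hence $E\Phi_3$ and $Er_\eps^4$ are both $O(N^{-2}+\eps^2)$. Since $d\|u_\eps\|^2/d\eps=-2u_\eps'v_\eps$ is bounded on $\cA$, we may differentiate under the expectation. Lemma~\ref{le:path}(ii) gives $R^\circ(0)=\tau/N+O(N^{-2})$ and
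\begin{equation}\label{eq:deriv}
N^2\frac{dR^\circ}{dc}=2(ac-m)+O\Big(\frac{1+c^2}{N}\Big),\qquad 0\le c\le N\eps_0.
\end{equation}
In particular, $R^\circ$ varies by $O(N^{-13/4})$ on $[0,\underline c]$. Integrating \eqref{eq:deriv} and using \eqref{eq:trunc} proves (a).

In (b), $a$ is bounded away from zero. For $c\ge\bar c$ we have $2(ac-m)\ge ac$. Therefore \eqref{eq:deriv} is positive on $[\bar c,N\eps_1]$ for a small enough constant $\eps_1\le\eps_0$. For $c\ge N\eps_1$, Lemma~\ref{le:path} gives $\|u_{c/N}\|\ge\eps_1/C-Cr$ on $\cA$, so $R^\circ(c)$ is bounded away from zero. For large $N$, it follows that
\begin{equation}\label{eq:far}
R^\circ(c)\ge R^\circ(\bar c)\qquad\text{for all }c\ge\bar c.
\end{equation}
On $[0,\bar c]$, integration of \eqref{eq:deriv} from $\mu_+$ gives
\begin{equation}\label{eq:near}
N^2\{R^\circ(c)-R^\circ(\mu_+)\}=q(c)+O(|c-\mu_+|/N).
\end{equation}
Because $q(c)\ge a(c-\mu_+)^2$, the right-hand side is at least $-CN^{-2}$. Hence $R^*\ge R^\circ(\mu_+)-CN^{-4}$. Taking $c=\max(\mu_+,\underline c)$ in \eqref{eq:trunc} gives $R^*\le R^\circ(\mu_+)+CN^{-13/4}$. Thus
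\[
R^*=R^\circ(\mu_+)+O(N^{-13/4})=\tau/N+O(N^{-2}).
\]
Together with \eqref{eq:deriv}, this gives the stated expansion of $R^*$. Finally, combine it with \eqref{eq:trunc} and \eqref{eq:near} and divide by $R^*$. Since $q(c)=O(|c-\mu_+|)$ on $[0,\bar c]$, we obtain \eqref{eq:key}. The lower bound for the remaining penalties follows in the same way from the first part of \eqref{eq:trunc} and from \eqref{eq:far}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sure}]
Part (a) follows from Theorem~\ref{th:exp}(a). For (b), note that $\hat A_\lambda-I=-(c/N)(\hat J+cA/N)^{-1}A$. Since $\hat\theta\to\theta$ and $\hat J\to J$ in probability, $N^2$ times the criterion converges in probability to $ac^2-2a\mu_Sc$, uniformly on $[0,\bar c]$. Hence $2N\hat\lambda_S\to\mu_S>0$ in probability. Now apply \eqref{eq:key} with $\cP=\{P\}$, enlarging $\bar c$ there if necessary. The only zero of $q$ on $[0,\infty)$ is $\mu_+$.
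\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
In this proof, $g$ stands for either $g$ or $g^*$. In both cases, $g$ is continuously differentiable in $t$ in the interior of $K'$, and $g$ and $\partial_tg$ have an envelope $U$ with $\sup_{\cP}EU^4<\infty$. We may take $U=CM^2$ in the first case. In the second, differentiation under the integral and Jensen's inequality allow $U=C(\int M^{16}\sup_tf\,d\nu)^{3/16}$.

By Lemma~\ref{le:path}, $\tilde\theta-\theta=\bar\psi+O_p(N^{-1})$. The uniform law of large numbers for $\partial_tg$ gives
\[
\bar g(\tilde\theta)=\bar g(\theta)+(E\partial_tg)\bar\psi+o_p(N^{-1/2}),
\]
and the delta method yields
\begin{equation}\label{eq:lin}
\hat\mu-\mu=\bar\varphi+o_p(N^{-1/2}).
\end{equation}
The value $\hat c=2N\hat\lambda_C$ differs from $\hat\mu_+$ by at most $\underline c=o(1/N)$. It lies in $[\underline c,\bar c]$ with probability tending to one. By \eqref{eq:key},
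\[
N^2\cE(\hat\lambda_C)=Nq(\hat\mu_+)/\tau+o_p(1).
\]
The three limits follow from \eqref{eq:lin} and the formula for $q$.

For the overall risk, put $r'=r+\|\bar g(\theta)-Eg\|+N^{-1}$ and $c_0=\max(\mu,\underline c)$. Let $\mathcal B_N$ be the part of $\cA$ on which $\bar U\le EU+1$ and $r'$ is below a small constant. Then $P(\mathcal B_N^c)=O(N^{-2})$. Since $J\ge\kappa I$ and $a\ge1/C$, the function $F$ is Lipschitz near $(\theta,Eg)$, uniformly over $\cP$. So $|\hat c-c_0|\le Cr'$ on $\mathcal B_N$. Integrating $-2u_\eps'v_\eps=O(r')$ between the two penalties gives
\[
\big|\,\|u_{\hat c/N}\|^2-\|u_{c_0/N}\|^2\big|\le C(r')^2/N\qquad\text{on }\mathcal B_N.
\]
This bound has mean $O(N^{-2})$. By Lemma~\ref{le:path}(i), the events $\cA\setminus\mathcal B_N$ and $\cA^c$ also contribute $O(N^{-2})$. Hence $\cR(\hat\lambda_C)=R(c_0/(2N))+O(N^{-2})=R^*+O(N^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lam}]
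The square root of the density of $P_\alpha$ is continuously differentiable in $\alpha$, and the Fisher information is continuous by dominated convergence. The submodel is therefore differentiable in quadratic mean \citep[Lemma~7.6]{vaart}. Its score at zero is $\beta'S+\varphi_X=\varphi^*$, and its information is $\sigma_*^2$. The function
\[
\mu_\alpha=F\Big(\theta+\alpha\beta,\int g^*(x;\theta+\alpha\beta)\,dG_\alpha(x)\Big)
\]
has derivative $\beta'J\beta+E\varphi_X^2=\sigma_*^2$ at zero.

We use the local asymptotic minimax theorem \citep[Theorem~8.11]{vaart}. For a model that is differentiable in quadratic mean with information $i>0$, a functional $\mu_\alpha$ with derivative $d$ at zero, any estimators $\hat c$ and any bowl-shaped loss $l$, it states that
\[
\sup_I\liminf_N\max_{h\in I}E_{h/\sqrt N}\,l\big(\sqrt N(\hat c-\mu_{h/\sqrt N})\big)\ge E\,l(d\,i^{-1/2}\xi).
\]
Here $d\,i^{-1/2}=\sigma_*$. Fix a finite set $I$ and $B<\infty$. The lower bound in Theorem~\ref{th:exp}(b) and the inequality $|x|\le N^{-1/2}(1+Nx^2)$ show that, under $P_{h/\sqrt N}$,
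\[
N^2\cE(\lambda)\ge(a/\tau)\min\{N(c-\mu_{h/\sqrt N})^2,B\}-o(1),
\]
uniformly in $\lambda\ge0$ and $h\in I$. Apply the cited theorem with $\hat c=2N\hat\lambda$ and $l(x)=\Gamma((a/\tau)\min(x^2,B))$. Since $\Gamma$ is uniformly continuous, letting $B\to\infty$ proves the lower bound.

For the model-based selector, \eqref{eq:lin} and Le Cam's third lemma give $\sqrt N(\hat\mu-\mu_{h/\sqrt N})\xrightarrow{d}\sigma_*\xi$ under $P_{h/\sqrt N}$, for every $h$. Equality now follows from the uniformity of \eqref{eq:key}.
\end{proof}

\section{Proofs of the Results on Overall Risk}

\begin{proof}[Proof of Lemma~\ref{le:smooth}]
Write $c=c_{\hat k}(\theta)$, $\nabla c=\nabla c_{\hat k}(\theta)$ and $\hat c=c_{\hat k}(\tilde\theta)$. Integrate \eqref{eq:uv} from $2\lo$ to $2\lo+\hat c/N$. On $\cA$ this gives
\[
N^2\{\|\hat\theta_{\hat\lambda}-\theta\|^2-\|\tilde\theta-\theta\|^2\}
=a\hat c^2-2N\hat c(\bar\psi'v+\Phi_2)+O(Nr^3+r+N^{-1}).
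\]
The gradients of the rules are bounded and uniformly continuous. Hence $\hat c-c-\bar\psi'\nabla c$, restricted to $\cA$, has $L^2$ norm $o(N^{-1/2})$. Using Lemma~\ref{le:path}(i) and \eqref{eq:bad} on $\cA^c$, we find that the left-hand side differs by $o(1)$ in $L^1$ from
\[
ac^2-2Nc\,\bar\psi'v-2Nc\,\Phi_2-2Nv'\bar\psi\bar\psi'\nabla c.
\]
Condition on the covariates, which fixes $c$ and $\nabla c$. The second term has conditional mean zero, since $E(\psi\mid X)=0$. Each of $\Phi_2$ and $\bar\psi\bar\psi'$ is a double average over observations with a factor $\psi$ in every term, so only the diagonal terms contribute to its conditional mean. By the law of large numbers, the conditional means of $N\Phi_2$ and $N\bar\psi\bar\psi'$ converge to $m$ and $J^{-1}$ in $L^2$, uniformly over $\cP$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:dom}]
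By \eqref{eq:m}, $m=\tr(J^{-2}A)+O(\sqrt a)$, and $\tr(J^{-2}A)$ is bounded away from zero. For large $k$ we therefore have $m+ka\ge a+1/C$ over $\cP$. On $K$, $v'J^{-1}\nabla c=kac$ and $c\le1$. Hence
\[
\cD c=c\{ac-2(m+ka)\}\le-\min_Kc/C.
\]
Apply Lemma~\ref{le:smooth} with $n=1$, and use $R(0)\ge R(\lo)-o(N^{-3})$.
\end{proof}

For fixed $G$, Assumptions~\ref{a:smooth} and~\ref{a:correct} imply that $J$ is twice continuously differentiable in $\theta$ near $K$, and that $T$ and $m$ are continuously differentiable. Indeed, the relevant derivatives of the integrands are continuous and bounded by $CM^3\sup_tf$. The next lemma applies to selectors with no smoothness and no upper bound.

\begin{lemma}\label{le:bayes}
In the setting of Theorem~\ref{th:minimax}, fix $G$. Let $\pi=\phi^2$ be a probability density, where $\phi$ is continuously differentiable with compact support in the interior of $K$. Every sequence of selectors satisfies
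\[
\liminf_N N^2\int\{\cR(\hat\lambda)-R(\lo)\}\pi\,d\theta
\ge-\int_{\{\pi>0\}}\frac{\{m\pi-\dv(\pi J^{-1}v)\}_+^2}{a\pi}\,d\theta.
\]
\end{lemma}

\begin{proof}
Draw $\theta$ from $\pi$ and then the data from $P_{\theta,G}$. In this proof, probabilities and $L^2$ norms refer to the joint law, and $E_N$ is conditional expectation given $Z_1,\dots,Z_N$. Note that $\nabla\log\pi=2\nabla\phi/\phi\in L^2$.

Let $\check\theta$ be the MLE if it exists and lies in $K'$, and a fixed point of $K$ otherwise. Let $\check B=\hat J(\check\theta)^{-1}$ if $\hat J(\check\theta)\ge\kappa I/2$, and $\check B=0$ otherwise. Put $\check T=T(\check\theta)$. These statistics are bounded, and they converge in probability to $\theta$, $J^{-1}$ and $T$. Write $x=\theta-\check\theta$. On $\cA$ we have $x=-u_0=O(r)$.

\emph{Step 1: the posterior mean.} The posterior density is proportional to $\pi e^{NL_N}$, which is continuously differentiable and compactly supported. With $\zeta=N\bar S(\theta)+\nabla\log\pi(\theta)$, integration by parts gives
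\begin{equation}\label{eq:ibp}
E_N\zeta=0,\qquad E_N(x\zeta')=-I.
\end{equation}
On $\cA$, $\bar S(\check\theta)=0$, and a Taylor expansion around $\check\theta$ yields
\begin{align}
N\check B\bar S(\theta)&=-Nx+\tfrac12\check B\check T[Nxx']+O(Nr^3),\label{eq:t1}\\
Nx\bar S(\theta)'\check B&=-Nxx'+O(Nr^3).\label{eq:t2}
\end{align}
Off $\cA$, all explicit terms are bounded by $CN\bar M$. By \eqref{eq:bad}, both equations therefore hold with errors that are $o(1)$ in $L^2$. Also $x(\nabla\log\pi)'\to0$ in $L^2$, because $E(\|x\|^2\mid\theta)\le C/N$.

Conditional expectation is a contraction in $L^2$. Thus \eqref{eq:t2} and the second identity in \eqref{eq:ibp} give $E_N(Nxx')=\check B+o(1)$. Then \eqref{eq:t1} and the first identity give
\[
D_N:=NE_Nx=\check B\big\{E_N\nabla\log\pi+\tfrac12\check T[\check B]\big\}+o(1)\quad\text{in }L^2.
\]
For bounded continuous $h$, $\|E_Nh(\theta)-h(\theta)\|_{L^2}\le\|h(\check\theta)-h(\theta)\|_{L^2}\to0$. By density, $E_Nh(\theta)\to h(\theta)$ in $L^2$ for every $h\in L^2(\pi)$. Therefore
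\begin{equation}\label{eq:D}
D_N\to D:=J^{-1}\big\{\nabla\log\pi+\tfrac12T[J^{-1}]\big\}\quad\text{in }L^2.
\end{equation}

\emph{Step 2: distance from the ridge path.} By \eqref{eq:bad}, \eqref{eq:trunc} and \eqref{eq:deriv}, the risk of $\check\theta$ is $R(\lo)+o(N^{-2})$, uniformly on $K$. We may assume that the selector has finite Bayes risk. Conditioning on the data and completing the square gives
\[
N^2\int\{\cR(\hat\lambda)-R(\lo)\}\pi\,d\theta=E\,Q_N-E\|D_N\|^2+o(1),
\]
where $Q_N=\|N(\hat\theta_{\hat\lambda}-\check\theta)-D_N\|^2$. We claim that
\[
Q_N\ge\min_{c\ge0}\|cv+D\|^2-o_p(1).
\]
It suffices to work on $\cA$. Where $N\|\hat\theta_{\hat\lambda}-\check\theta\|>2\|D_N\|$, we have $Q_N\ge\|D_N\|^2$, and the claim follows from \eqref{eq:D} by taking $c=0$. On the remaining event, Lemma~\ref{le:path}(iii) gives $\min(2N\hat\lambda,N\eps_0)\le C\|D_N\|$, so $2N\hat\lambda=O_p(1)$ there. Lemma~\ref{le:path}(ii) then gives $N(\hat\theta_{\hat\lambda}-\check\theta)=-2N\hat\lambda v+o_p(1)$, which proves the claim.

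By Fatou's lemma and \eqref{eq:D}, the lower limit in the lemma is at least
\[
E\Big\{\min_{c\ge0}\|cv+D\|^2-\|D\|^2\Big\}=-E\{(-v'D)_+^2/a\}.
\]

\emph{Step 3: identification of $v'D$.} Expectations in this step are taken at fixed $\theta$. Let $e_k$ be the $k$th coordinate vector, and put $B_k=-\partial_kJ=T[e_k,\cdot]+E(H_1S_k)$. Then $\partial_kJ^{-1}=J^{-1}B_kJ^{-1}$ and $\partial_kv=J^{-1}(Ae_k+B_kv)$. Summing over $k$ and comparing with \eqref{eq:m},
\begin{align*}
\dv(J^{-1}v)&=v'J^{-1}\{T[J^{-1}]+E(H_1\psi)\}+\tr(J^{-2}A)+v'T[J^{-2}]+E(\psi'J^{-1}H_1)v\\
&=m+\tfrac12v'J^{-1}T[J^{-1}].
\end{align*}
Hence $-v'D=m-\dv(\pi J^{-1}v)/\pi$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
Fix $G$ and write $\rho_K=\rho_K(G)$. The field $w$ is $C^2$ near $K$, and $\Psi$ increases at unit speed along its flow. Hence $(s,\omega)\mapsto\gamma_\omega(s)$ is a $C^2$ diffeomorphism from $[s_0,s_1]\times\Sigma$ onto $K$. Write $d\theta=j\,ds\,d\omega$, where $j>0$ is $C^1$ and $d\omega$ is surface measure, or counting measure if $p=1$. Since $J^{-1}v=aw$,
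\begin{equation}\label{eq:coord}
v'J^{-1}\nabla c=a\,\partial_sc,\qquad \dv(\pi J^{-1}v)=j^{-1}\partial_s(ja\pi).
\end{equation}

\emph{Part (a).} Suppose that the supremum over $K$ is at most a real number $\rho$ along a subsequence. By Theorem~\ref{th:exp}(b), along that subsequence and uniformly on $K$,
\[
N^2\{\cR(\hat\lambda)-R(\lo)\}\le\rho\tau-a\mu_+^2+o(1).
\]
Take a nonzero $y\ge0$ in $C_c^1(s_0,s_1)$ and a nonzero $\chi\in C^1(\Sigma)$. Apply Lemma~\ref{le:bayes} with $\pi$ proportional to $y(s)^2\chi(\omega)^2/(ja)$. By \eqref{eq:coord}, $\dv(\pi J^{-1}v)/\pi=2a\dot y/y$ where $\pi>0$, and $\dot y=0$ where $y=0$. We obtain
\[
\iint\big\{\mu_+^2y^2-(\mu y-2\dot y)_+^2-\rho(\tau/a)y^2\big\}\,ds\ \chi^2\,d\omega\le0.
\]
The inner integral is continuous in $\omega$ and $\chi$ is arbitrary, so the inner integral is nonpositive for every $\omega$. Every $y$ allowed in \eqref{eq:rho} is a limit in the Sobolev space $H^1$ of such test functions, obtained by mollifying $(y-1/n)_+$. Thus $\rho_K\le\rho$, which proves (a).

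\emph{The left boundary condition.} Let $s_*\in[s_0,s_1)$. Let $y$ be nonzero, nonnegative and Lipschitz on $[s_*,s_1]$, with $y(s_1)=0$ and no condition at $s_*$. Then, along every curve,
\begin{equation}\label{eq:free}
\int_{s_*}^{s_1}\{\mu_+^2y^2-(\mu y-2\dot y)_+^2\}\,ds\le\rho_K\int_{s_*}^{s_1}(\tau/a)y^2\,ds.
\end{equation}
To see this, let $y_n=y\min\{1,n(s-s_*)\}$ on $[s_*,s_1]$, and $y_n=0$ to the left of $s_*$. These functions are allowed in \eqref{eq:rho}. Since the multiplier is nondecreasing and lies in $[0,1]$, we have $(\mu y_n-2\dot y_n)_+\le(\mu y-2\dot y)_+$ on $[s_*,s_1]$. Letting $n\to\infty$ gives \eqref{eq:free}.

\emph{Part (b), step 1: one curve.} Fix $\rho>\rho_K$ and $\omega\in\Sigma$, and put $h=\mu_+^2-\rho\tau/a$ along $\gamma_\omega$. For $0<\varepsilon\le1$, consider the maximal solution of
\begin{equation}\label{eq:ode}
2\dot c=c^2-2\mu c+h+|h|(1-c/\varepsilon)_+,\qquad c(s_0)=\varepsilon.
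\end{equation}
The right-hand side is locally Lipschitz in $c$ and nonnegative at $c=0$, so the solution stays positive. We show that it exists on all of $[s_0,s_1]$ when $\varepsilon$ is small.

Otherwise $c\to\infty$ at some $s^*\le s_1$. Let $s_*<s^*$ be the last point at which $c=\varepsilon$. On $[s_*,s^*)$ the last term of \eqref{eq:ode} vanishes. On this interval define
\[
y(s)=\exp\Big\{\frac12\int_{s_*}^s(\mu-c)\Big\},\qquad x=cy.
\]
These functions solve the linear system
\[
2\dot y=\mu y-x,\qquad 2\dot x=hy-\mu x,\qquad y(s_*)=1,\quad x(s_*)=\varepsilon.
\]
They therefore extend to $s^*$, and they and their derivatives are bounded independently of $\varepsilon$ and $s_*$. Since $y=x/c$, we have $y(s^*)=0$. The identity $2\,d(xy)/ds=hy^2-x^2$ gives
\[
\int_{s_*}^{s^*}(hy^2-x^2)\,ds=-2\varepsilon.
\]
Extend $y$ by zero to the right of $s^*$. Because $\mu y-2\dot y=x\ge0$ on $[s_*,s^*]$, inequality \eqref{eq:free} yields
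\[
(\rho-\rho_K)\int_{s_*}^{s^*}(\tau/a)y^2\,ds\le2\varepsilon.
\]
The function $y$ passes from one to zero with bounded slope, so the integral has a positive lower bound that does not depend on $\varepsilon$. This is a contradiction for small $\varepsilon$. Hence there is a positive $c_\omega\in C^1[s_0,s_1]$ that satisfies, along $\gamma_\omega$,
\begin{equation}\label{eq:ric}
c^2-2\mu c+\mu_+^2-2\dot c\le\rho\tau/a.
\end{equation}

\emph{Step 2: a rule on the shell.} Let $\rho'>\rho$. By continuity, $c_\omega$ satisfies \eqref{eq:ric}, with $\rho'$ in place of $\rho$, along all curves that start in a neighborhood of $\omega$. Cover $\Sigma$ by finitely many such neighborhoods, with centers $\omega_i$, and take a subordinate smooth partition of unity $\{\chi_i\}$. Define
\[
c(\gamma_\omega(s))=\sum_i\chi_i(\omega)c_{\omega_i}(s).
\]
The weights do not depend on $s$, and the left-hand side of \eqref{eq:ric} is convex in $(c,\dot c)$. By \eqref{eq:coord}, it follows that $\cD c+a\mu_+^2\le\rho'\tau$ on $K$. The function $c$ is positive and $C^1$ on the shell, so it extends to a rule. With
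\[
\varrho(c,G)=\max_K\,(\cD c+a\mu_+^2)/\tau,
\]
we have shown that $\inf_c\varrho(c,G)\le\rho_K(G)$ for every $G\in\mathcal G$.

\emph{Step 3: unknown $G$.} Let $c_1,c_2,\dots$ be a sequence of rules that is dense among all rules in the $C^1$ norm. Then $\inf_k\varrho(c_k,G)\le\rho_K(G)$ for every $G$. Fix $n$, and let $G_N$ be the empirical law of the covariates. Choose $\hat k\le n$ to minimize $\varrho(c_k,G_N)$, with $\hat k=1$ if these quantities are undefined.

The value $\varrho(c_k,G)$ depends on $G$ only through the function $t\mapsto\int g^*(x;t)\,dG(x)$ on $K$. This dependence is continuous in the supremum norm, uniformly over $\mathcal G$, because $J$, $a$ and $\tau$ are bounded above and away from zero. A finite net and the envelope $U$ from the proof of Theorem~\ref{th:main} give $\sup_K\|\int g^*\,d(G_N-G)\|\to0$ in probability, uniformly over $\mathcal G$. Hence $E\varrho(c_{\hat k},G)\to\min_{k\le n}\varrho(c_k,G)$ uniformly.

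By Lemma~\ref{le:smooth} and Theorem~\ref{th:exp}(b), the selector $\hat\lambda=\lo+c_{\hat k}(\tilde\theta)/(2N)$ satisfies
\[
\sup_{\theta\in K}N\{\cR(\hat\lambda)/R^*-1\}\le\min_{k\le n}\varrho(c_k,G)+o(1),
\]
with a remainder that is uniform over $\mathcal G$ for each fixed $n$. Let $n$ tend to infinity so slowly with $N$ that the remainder still vanishes. The upper limit is then at most $\rho_K(G)$ for every $G$, and part (a) gives convergence.

\emph{Part (c).} At $\theta_H$ we have $m=\tr(J^{-2}A)>0$. On the rest of the ellipsoid, $a/\Psi$ is bounded above and away from zero. There are therefore $s_2\in(0,s_1)$ and $\alpha\in(0,1/2)$ such that $\mu\ge2\alpha/s$ whenever $0<s=\Psi(\theta)\le s_2$.

For $s_0<s_2$, apply \eqref{eq:free} with $s_*=s_0$. Take $y=s^\alpha$ on $[s_0,s_2]$, and let $y$ decrease linearly to zero on $[s_2,s_1]$. On $[s_0,s_2]$, the integrand on the left is
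\[
s^{2\alpha}\{\mu^2-(\mu-2\alpha/s)^2\}\ge4\alpha^2s^{2\alpha-2},
\]
whose integral diverges as $s_0\downarrow0$. The contribution of $[s_2,s_1]$ stays bounded. The integral on the right of \eqref{eq:free} is at most $C+C\int_0^{s_2}s^{2\alpha-1}ds<\infty$. Hence $\rho_K\to\infty$.
\end{proof}

\end{document}
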